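\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amssymb,enumerate,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assa}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Multiresolution Dantzig Estimation in Nearly Linear Time]{Statistical Multiresolution Dantzig Estimation in Nearly Linear Time: Algorithmic Framework and Limits of Accuracy}
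\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A statistical multiresolution estimator minimizes a functional such as total variation among all images whose residual passes a test for noise on every square of the pixel grid. For $N$ pixels this is a convex program with of the order of $N^{3/2}$ strongly dependent constraints. We give a deterministic algorithm that solves it, up to a factor $1+\tau$ in the threshold and in the objective, with $\tilde\bigo(\tau^{-3}N)$ operations for arbitrary data. This is far less than one pass over the constraints. The result extends to deconvolution, at a cost that does not involve the condition number of the blur. Conversely, we show that a running time of $N^{3/2-\gamma}$ with polylogarithmic dependence on $1/\tau$ would give a truly subcubic algorithm for all-pairs shortest paths.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

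Many tasks in imaging and signal recovery lead to the regression model
\begin{equation}\label{intro:model}
Y_\nu=(Ku^0)_\nu+\varepsilon_\nu,\qquad \nu\in X=\set{1,\dots,m}^d,
\end{equation}
in which $N=m^d$ samples of a possibly blurred signal $u^0$ are recorded in white noise $\varepsilon$. Frick, Marnitz and Munk \cite{FMM12} proposed to reconstruct $u^0$ by the most regular signal whose residual looks like noise at all locations and scales. The only tuning parameter of this estimator is a confidence level. Its drawback is its cost. An image contains about $N^{3/2}/3$ squares, each of which contributes a constraint. The computing times reported in \cite{FMM12} are measured in hours per image, even though only side lengths up to $25$ are used.

This paper has two goals. The first is to show that the estimator, with \emph{all} squares, can be computed to any fixed relative accuracy in time nearly linear in the number of pixels. The second is to explain why high accuracy should not be expected at a comparable cost.

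\subsection{Statistical Multiresolution Estimation}\label{intro:smre}

Let $\cS$ be the system of all discrete cubes in $X$ with side length at most $s$, where $1\le s\le m$. The choice $s=m$ is of most interest. With the weights $\omega^S=\chi_S/\sqrt{\#S}$, the \emph{multiresolution statistic} is the norm
\[
T(v)=\max_{S\in\cS}\abs{\inner{\omega^S}{v}}.
\]
Let $D$ be the forward difference operator, with differences across the boundary set to zero, and let
\begin{equation}\label{intro:J}
J(u)=\Big(\sum_{\nu\in X}\abs{(Du)_\nu}_2^p\Big)^{1/p},\qquad 1\le p\le2 .
\end{equation}
For $p=1$ this is the isotropic total variation, and for $p=2$ the root of the Dirichlet energy. A \emph{statistical multiresolution estimator (SMRE)} is a solution $\hat u$ of
\begin{equation}\label{intro:smreeqn}
\inf_u J(u)\quad\text{ s.t. }\quad T(Y-Ku)\le q .
\end{equation}
For a tolerance $0<\tau\le1/2$ we call $u$ a \emph{$\tau$-SMRE} if
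\begin{equation}\label{intro:approx}
T(Y-Ku)\le(1+\tau)q\quad\text{ and }\quad J(u)\le(1+\tau)J(\hat u).
\end{equation}
Both requirements are relative, and the first concerns each constraint separately. For this reason the statistical meaning of the estimator survives. If $q$ is the $\alpha$-quantile of $T(\varepsilon)$, then with probability at least $\alpha$ every $\tau$-SMRE satisfies
\begin{equation}\label{intro:guarantee}
J(u)\le(1+\tau)J(u^0)\quad\text{ and }\quad T(K(u-u^0))\le(2+\tau)q .
\end{equation}

Our main results concern $d\in\set{1,2}$ and hold for all data $Y$. The symbol $\tilde\bigo$ hides powers of $\log(N/\tau)$.
\begin{enumerate}[i)]
\item For $K=\id$, a $\tau$-SMRE is computed with $\tilde\bigo(\tau^{-3}N)$ operations (Theorem \ref{appl:main}).
\item For deconvolution with an arbitrary point spread function, the cost grows by a factor that depends only on a signal-to-noise ratio. For Gaussian blur of any width, that dependence is polylogarithmic (Theorem \ref{appl:deconv}).
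\item For $d=2$, no algorithm computes $\tau$-SMREs in time $\tilde\bigo(N^{3/2-\gamma})$ with $\gamma>0$, unless all-pairs shortest paths can be found in truly subcubic time (Theorem \ref{appl:hard}).
\end{enumerate}

\subsection{Algorithmic Challenges and Related Work}

\subsubsection{Multiresolution Methods}
Estimators of the type \eqref{intro:smreeqn} go back to Nemirovski \cite{Nem85}. Nearly minimax rates were proved in \cite{GLM18} for Sobolev penalties and in \cite{ALM21,AM20} for total variation. The polyhedral estimates of \cite{JN20} are close relatives, and \cite{HLM22} surveys the field.

The algorithm of \cite{FMM12} combines the alternating direction method of multipliers (ADMM) with Dykstra's projection method. It was developed further in \cite{FMM13} and parallelized in \cite{LKHK15}. Linear convergence of splitting methods for problems of this kind was shown locally in \cite{ACL16} and, for suitable smooth objectives, globally in \cite{LS18}. Primal-dual, ADMM and semismooth Newton solvers are compared in \cite{ALMW20}. These methods visit every constraint in every iteration, which for all squares already takes $N^{3/2}$ operations. To our knowledge, none of them comes with a polylogarithmic bound on the number of iterations needed for \eqref{intro:approx}, even for sparse systems $\cS$. For comparison, the guarantee of \cite{CMMP13} for the simpler problem of isotropic total variation denoising with a least squares fidelity is of order $N^{4/3}$.

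\subsubsection{Algorithmic Challenges}
Three obstacles have to be overcome. The first is conditioning. The objective measures one derivative of $u$, while the constraint is a norm of smoothness $-d/2$. We pass to multiscale coordinates in which, up to a logarithm, the constraint set is a box and at the same time $J$ is a weighted $\ell_p$-norm. Norm equivalences of this kind are familiar from wavelet theory \cite{CDPX99} and underlie the statistical analysis in \cite{ALM21}. The idea of turning a crude norm equivalence into a fast $(1+\tau)$-approximation is taken from Sherman's work on network flows \cite{She13,She17}.

The second obstacle is that two geometries remain. The constraints vary moderately only in $\ell_\infty$, and total variation only in $\ell_1$. Measuring both in one norm costs a power of $N$. We avoid this by the order in which the variables are updated. The ingredients are multiplicative weights \cite{FS99,AHK12} and the observation from online learning that losses known in advance cause no regret \cite{KV05,RS13}.

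The third obstacle is the number of constraints. For $d=1$ the statistic $T$ can be evaluated quickly \cite{BH06}. For $d=2$, sparse subsystems of $\cS$ are known to retain the detection power of $T$ \cite{ADH05,Wal10}. However, rounding the sides of a square does not approximate its constraint, since a single row of pixels can carry the whole of $T(v)$. We keep all squares and alter each one only near its corners. The multipliers then factorize and never have to be listed.

\subsection{Organization of the Paper}

Section \ref{impl} develops the method. Paragraph \ref{impl:alt} contains the iteration and its convergence theorem, Paragraph \ref{impl:coord} the multiscale coordinates, and Paragraph \ref{impl:mult} the implicit treatment of the multipliers. In Section \ref{appl} we derive the complexity bounds for denoising and deconvolution, as well as the lower bound. Section \ref{outlook} lists open questions. The longer proofs are collected in Appendix \ref{app}.

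\section{Computational Methodology}\label{impl}

\subsection{Basic Assumptions and Notation}

We write $H=\R^X$, assume $m\ge4$ and set $L=\lceil\log_2m\rceil$. Products of vectors are taken entrywise, $a\wedge b=\min(a,b)$, and $\abs{h}$ is the maximum norm of $h\in\Z^d$. The letter $C$ denotes absolute constants. An \emph{operation} is an exact arithmetic operation, a comparison, or an evaluation of an elementary function.

It is convenient to start with the more general problem
\begin{equation}\label{impl:general}
\inf_{u\in U}J(u)\quad\text{ s.t. }\quad g_i(u)\le0,\quad i=1,\dots,M,
\end{equation}
where $J$ is any seminorm on a Euclidean space $U$ and the $g_i$ are affine.

\begin{assa}\label{ass}
We are given linear maps $\Phi:U\to\R^n$ and $\Psi:\R^n\to U$ with $\Psi\Phi=\id$, a box $\cB=\{x\in\R^n:|x_\mu-x^c_\mu|\le\rho_\mu\text{ for all }\mu\}$ with $\rho_\mu>0$, a nonzero vector $b\in[0,\infty)^n$, and numbers $p\in[1,2]$ and $\kappa\ge1$, such that:
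\begin{enumerate}[i)]
\item $\abs{g_i(\Psi x)}\le\kappa$ for all $x\in\cB$ and all $i$.
\item $\norm{b\,\Phi u}_p\le J(u)$ and $J(\Psi x)\le\kappa\norm{bx}_p$ for all $u\in U$ and $x\in\R^n$.
\item The set $\cF=\set{u:\Phi u\in\cB,\ g_i(u)\le0\text{ for all }i}$ is not empty.
\end{enumerate}
\end{assa}

The set $\cF$ is compact, and we put $J_\cF=\min_\cF J$. This is the value of \eqref{impl:general} as soon as $\Phi$ maps some solution into $\cB$.

\subsection{An Alternating Method with Exponential Multipliers}\label{impl:alt}

Given a trial value $V>0$, we treat the objective as one more constraint $g_0(u)=J(u)/V-1\le0$. Define
\[
r=\max\Big(p,\,1+\frac1{\log(en)}\Big),\qquad
\cX=\set{x\in\cB:\norm{bx}_r\le V},\qquad
R(x)=\frac{\norm{bx/V}_r^r}{r(r-1)} .
\]
Then $1<r\le2$ and $\norm{\cdot}_r\le\norm{\cdot}_p\le e\norm{\cdot}_r$ on $\R^n$. The iteration is stated in Algorithm \ref{impl:alg}.

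\begin{algorithm}[!ht]\caption{Alternating Method with Exponential Multipliers}\label{impl:alg}
\begin{algorithmic}
\REQUIRE $V>0$ (trial value), $0<\delta\le1/2$ (tolerance).
\STATE If $\cX=\emptyset$, report failure and stop.
\STATE $\eta\leftarrow\delta/(18\kappa^2)$, \ $k_*\leftarrow\lceil2\log(en(M+1))/(\eta\delta)\rceil$, \ $y\leftarrow0\in\R^n$.
\FOR{$k=1$ to $k_*$}
\STATE Let $(\lambda^k_i)_{i=0}^M$ be the probability vector proportional to $\exp\big(\eta\sum_{t<k}g_i(u_t)\big)$.
\STATE $y\leftarrow y+a_k$, where $a_k=\Psi^*\sum_{i\ge1}\lambda_i^k\nabla g_i$.
\STATE $u_k\leftarrow\Psi x^k$, where $x^k$ minimizes $R(x)+\eta\inner{y}{x}$ over $x\in\cX$.
\STATE $y\leftarrow y+c_k$, where $c_k=\lambda_0^k\Psi^*\xi_k/V$ with some $\xi_k\in\partial J(u_k)$.
\ENDFOR
\STATE Return $\bar u=k_*^{-1}\sum_ku_k$. Report success if $\sum_{i=0}^M\exp\big(\eta\sum_kg_i(u_k)\big)\le\exp(\eta k_*\delta)$, and failure otherwise.
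\end{algorithmic}
\end{algorithm}

\begin{thm}\label{impl:conv}
Under Assumption \ref{ass}, Algorithm \ref{impl:alg} takes $\bigo(\kappa^2\delta^{-2}\log(2nM))$ steps. It reports success whenever $V\ge J_\cF$. If it reports success, then
\[
J(\bar u)\le(1+\delta)V\quad\text{ and }\quad g_i(\bar u)\le\delta,\quad i=1,\dots,M.
\]
Each minimization over $\cX$ can be done exactly with $\bigo(n)$ operations.
\end{thm}

\begin{rem}
The vector $a_k$ enters $y$ before $x^k$ is chosen, and $c_k$ afterwards. As a result, only $c_k$ has to be bounded in the norm dual to $\norm{bx}_r/V$. In that norm $a_k$ may be of polynomial size in $N$. The multipliers, in turn, need nothing but the bound on $g_i$ over the box. This is why the number of steps does not depend on how $b$, $\rho$ and $V$ compare.
\end{rem}

A bisection removes the trial value. Put $\beta=\min\set{b_\mu\rho_\mu:b_\mu>0}$ and $\Theta=1+2\kappa^2\norm{b\rho}_p/(\delta\beta)$.

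\begin{cor}\label{impl:search}
Under Assumption \ref{ass}, $\bigo(\log(\delta^{-1}\log\Theta))$ runs of Algorithm \ref{impl:alg} yield $u\in U$ with
\[
J(u)\le(1+\delta)^2J_\cF\quad\text{ and }\quad g_i(u)\le2\delta,\quad i=1,\dots,M.
\]
\end{cor}

\subsection{Multiscale Coordinates}\label{impl:coord}

From now on $d\in\set{1,2}$, and $T$ and $J$ are as in Paragraph \ref{intro:smre}, unless stated otherwise. Extend each $u\in H$ to $\Z^d$ by repeated reflection in the hyperplanes $\nu_i\in\frac12+m\Z$. The extension has period $2m$. For $0\le j<L$ let $A_ju$ be its moving average over the window $\{h:\abs h<2^j\}$, and let $A_Lu$ be its average over the window $\set{1-m,\dots,m}^d$. Thus $A_0=\id$, and $A_L$ is the projection onto the constants. The $A_j$ are commuting symmetric operators on $H$. Each can be applied with $\bigo(N)$ operations by cumulative sums. For $j<L$ define
\begin{equation}\label{impl:filters}
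\begin{split}
\Psi_j&=A_j-A_{j+1},\\
\Phi_j&=(2A_j+A_{j+1})(\id-A_j)+(A_j+2A_{j+1})(\id-A_{j+1}),
\end{split}
\end{equation}
and let $\Psi_L=\Phi_L=A_L$. With $\pi(z)=3z^2-2z^3$ one has $\Psi_j\Phi_j=\pi(A_j)-\pi(A_{j+1})$ for $j<L$. Hence $\sum_{j\le L}\Psi_j\Phi_j=\id$. The point of \eqref{impl:filters} is that both factors smooth at scale $2^j$ and both annihilate constants.

Put $\theta_j=(2^j\wedge s)^{d/2}$. For a sufficiently large absolute constant $C_0$ and $x=(x^{(j)})_{j\le L}\in H^{L+1}$ let
\[
\Phi u=\big(\theta_j\Phi_ju/C_0\big)_{j\le L},\qquad
\Psi x=C_0\sum_{j\le L}\theta_j^{-1}\Psi_jx^{(j)} .
\]
Let $b$ equal $2^{-j}\theta_j^{-1}L^{-1/p}$ on level $j<L$, and zero on level $L$. Then $\Psi\Phi=\id$, and $\Phi$, $\Psi$ and $\Psi^*$ cost $\bigo(NL)$ operations.

\begin{prop}\label{impl:frame}
For all $u\in H$ and $x\in H^{L+1}$,
\begin{align*}
\norm{\Phi u}_\infty&\le T(u), & T(\Psi x)&\le CL\norm{x}_\infty,\\
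\norm{b\,\Phi u}_p&\le J(u), & J(\Psi x)&\le CL\norm{bx}_p .
\end{align*}
\end{prop}

\subsection{The Multiplier Problem}\label{impl:mult}

Algorithm \ref{impl:alg} uses the multipliers only through their normalizing constant and the vector $a_k$. We now modify the weights $\omega^S$ slightly, so that both can be computed without running through $\cS$.

For $d=1$ and an interval $S$ of length $l$, put $\tilde\omega^S=\chi_S/\sqrt{\tilde l}$, where $\tilde l$ is the smallest integer power of $1+\delta$ that is at least $l$.

For $d=2$ let $S=I_1\times I_2$ be a square of side $l$, with $I_i=(a_i,a_i+l]$. Round both endpoints of $I_i$ down to multiples of $\lceil\delta l\rceil$, and call the resulting interval $\tilde I_i$. Put
\begin{equation}\label{impl:surrogate}
\tilde\omega^S=\frac1l\big(\chi_{I_1\times\tilde I_2}+\chi_{\tilde I_1\times I_2}-\chi_{\tilde I_1\times\tilde I_2}\big).
\end{equation}
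This function follows all four sides of $S$ exactly. It differs from $\omega^S$ only near the corners.

\begin{prop}\label{impl:fast}
For all $v\in H$ and $S\in\cS$,
\begin{equation}\label{impl:close}
\abs{\inner{\omega^S-\tilde\omega^S}{v}}\le8\delta\,T(v).
\end{equation}
The sum $Z(v)=\sum_{S\in\cS}\exp\inner{\tilde\omega^S}{v}$ and its gradient can be computed with $\bigo(\delta^{-1}N\log N)$ operations.
\end{prop}

\section{Applications}\label{appl}

We apply Section \ref{impl} to \eqref{intro:smreeqn} with $\delta=\tau/26$ and the $M\le2N^2$ affine functions
\begin{equation}\label{appl:g}
g_{S,\pm}(u)=\pm q^{-1}\inner{\tilde\omega^S}{Y-Ku}-(1+8\delta),\qquad S\in\cS .
\end{equation}
The following lemma is common to denoising and deconvolution.

\begin{lem}\label{appl:red}
Let $\Phi,\Psi,b,\kappa$ satisfy $\Psi\Phi=\id$ and Assumption \ref{ass} ii). Let $\cB$ be a box with
\begin{equation}\label{appl:width}
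T(K\Psi(x-x'))\le\kappa q\qquad\text{for all }x,x'\in\cB,
\end{equation}
and suppose that $u^*$ satisfies $T(Y-Ku^*)\le q$ and $\Phi u^*\in\cB$. Then Assumption \ref{ass} holds for \eqref{appl:g} with $4\kappa$ in place of $\kappa$, and the output of Corollary \ref{impl:search} satisfies
\[
T(Y-Ku)\le(1+\tau)q\quad\text{ and }\quad J(u)\le(1+\tau)J(u^*).
\]
One step costs $\bigo(n+\tau^{-1}N\log N)$ operations and one application each of $K$, $K^*$, $\Psi$ and $\Psi^*$.
\end{lem}

\begin{proof}
By \eqref{impl:close} we have $u^*\in\cF$, and for $x\in\cB$ we have $\abs{g_{S,\pm}(\Psi x)}\le(1+8\delta)(2+\kappa)\le4\kappa$. The output has $J(u)\le(1+\delta)^2J(u^*)$. By \eqref{impl:close} again, $(1-8\delta)T(Y-Ku)\le(1+10\delta)q$, and $1+10\delta\le(1-8\delta)(1+26\delta)$ because $\delta\le1/26$.

In step $k$, put $v=\eta q^{-1}\sum_{t<k}(Y-Ku_t)$. The unnormalized multiplier of $g_{S,\pm}$ is $e^{-\eta(k-1)(1+8\delta)}\exp\inner{\tilde\omega^S}{\pm v}$. Hence $\lambda_0^k$, $a_k$ and the final test are obtained from $Z(\pm v)$ and $\nabla Z(\pm v)$, and Proposition \ref{impl:fast} applies. A value and a subgradient of $J$ cost $\bigo(N)$.
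\end{proof}

\subsection{Non-parametric Regression and Image Denoising}

Our main result is the following.

\begin{thm}\label{appl:main}
Let $d\in\set{1,2}$, $1\le s\le m$, $1\le p\le2$ and $K=\id$. There is a deterministic algorithm that, for all $Y\in H$, $q>0$ and $0<\tau\le1/2$, computes a $\tau$-SMRE with
\[
\bigo\big(\tau^{-3}N\log^4N\cdot\log(\tau^{-1}\log N)\big)
\]
operations. The implied constant is absolute.
\end{thm}

\begin{proof}
Take the coordinates of Paragraph \ref{impl:coord} and $\cB=\set{x:\norm{x-\Phi Y}_\infty\le q}$. By Proposition \ref{impl:frame}, $\Phi\hat u\in\cB$, and Lemma \ref{appl:red} applies with $u^*=\hat u$ and $\kappa=CL$. A run has $\bigo(\tau^{-2}\log^3N)$ steps, each of cost $\bigo(\tau^{-1}N\log N)$. The nonzero entries of $b$ differ by a factor of at most $m^2$, so $\log\Theta=\bigo(\log(N/\tau))$.
\end{proof}

The computed image has the accuracy that is known for exact estimators of this type \cite{ALM21}.

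\begin{cor}
Let $d=2$, $s=m$, $p=1$ and $K=\id$, and let $q$ be the $\alpha$-quantile of $T(\varepsilon)$. With probability at least $\alpha$, the output $u$ satisfies \eqref{intro:guarantee} and
\[
N^{-1}\norm{u-u^0}_2^2\le CN^{-1}\big(q^2+qJ(u^0)L^2\big).
\]
\end{cor}

\begin{proof}
On the event $T(\varepsilon)\le q$ the signal $u^0$ is feasible, which gives \eqref{intro:guarantee}. For $v=u-u^0$ and $j<L$, the estimates \eqref{app:levels} below yield $\norm{\Phi_jv}_2^2\le\norm{\Phi_jv}_1\norm{\Phi_jv}_\infty\le CJ(v)T(v)$. Moreover $\norm{A_Lv}_2\le T(v)$. Now use $v=\sum_j\Psi_j\Phi_jv$ and the boundedness of the $\Psi_j$ on $\ell_2$.
\end{proof}

For Gaussian noise of variance $\sigma^2$ and fixed $\alpha$ one has $q=\bigo(\sigma\sqrt{\log N})$. Up to logarithms, the bound is then the minimax rate over total variation balls \cite{SWT16}.

Like the ADMM of \cite{FMM12}, the method is modular. We give four variations, all with $K=\id$.

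\begin{example}[Projection]
Projecting $Y$ onto $\mathcal C=\set{v:T(v)\le q}$ is the step for which \cite{FMM12} employs Dykstra's algorithm. It is problem \eqref{intro:smreeqn} for $J(u)=\norm u_2$ and $v=Y-u$. Since $\Phi_j$ and $\Psi_j$ are bounded on $\ell_2$, Proposition \ref{impl:frame} holds for this $J$ with $p=2$ and $b=\theta_j^{-1}L^{-1/2}/C$ on every level $j\le L$. At the cost stated in Theorem \ref{appl:main} we therefore obtain $v\in(1+\tau)\mathcal C$ with $\norm{Y-v}_2\le(1+\tau)\operatorname{dist}(Y,\mathcal C)$.
\end{example}

\begin{example}[Higher order penalties]
Let $J(u)=\norm{D^\ell u}_p$, where $D^\ell$ collects the periodic differences of a fixed order $\ell$. For $p=2$ this is a discrete form of the estimator in \cite{GLM18}. Define the $A_j$ by periodic extension, and let $\pi$ be the polynomial with $\pi(0)=0$, $\pi(1)=1$ and $\pi'(z)$ proportional to $z^\ell(1-z)^\ell$. Then
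\[
\pi(A_j)-\pi(A_{j+1})=(A_j-A_{j+1})\int_0^1\pi'\big(zA_j+(1-z)A_{j+1}\big)\,dz .
\]
This is a linear combination of $4^\ell$ products, each consisting of $A_j-A_{j+1}$, of $\ell$ factors $A_i$ and of $\ell$ factors $\id-A_i$, with $i\in\set{j,j+1}$. Give each product its own block of coordinates. Assign $A_j-A_{j+1}$ and $\ell-1$ of the factors $A_i$ to $\Psi_j$, and the rest to $\Phi_j$. All factors commute with differences. Applying \eqref{app:A} factor by factor therefore gives \eqref{app:levels} with $2^{\pm j\ell}$ in place of $2^{\pm j}$. With $2^{-j\ell}$ in the definition of $b$, Theorem \ref{appl:main} follows with a constant depending on $\ell$.
\end{example}

\begin{example}[Dyadic cubes in any dimension]
Let $d$ be arbitrary, $m=2^L$ and $p=1$, and let $\cS$ consist of the dyadic cubes, as in \cite[Example 1]{ALM21}. Constants now depend on $d$. An orthonormal Haar function $\psi$ on a cube $Q$ of side $l$ satisfies
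\[
\abs{\inner\psi v}\le2^{d/2}T(v),\qquad J(\psi)\le Cl^{d/2-1},\qquad l^{d/2-1}\abs{\inner\psi u}\le C\sum_{\nu\in Q}\abs{(Du)_\nu}_2,
\]
the last by Poincar\'e's inequality. Further, $\inner{\omega^S}{\psi}$ vanishes unless $S\subsetneq Q$, in which case its modulus is $(\#S/\#Q)^{1/2}$. Summing a geometric series gives $T(\sum x_\psi\psi)\le C\norm x_\infty$. Use Haar coordinates, with $b_\psi=l^{d/2-1}/(CL)$, weight zero for the constant function, and the box of radius $2^{d/2}q$ around the coefficients of $Y$. Then Assumption \ref{ass} holds with $\kappa=CL$ for the functions $\pm q^{-1}\inner{\omega^S}{Y-u}-1$. A step costs $\bigo(N)$, so a $\tau$-SMRE costs $\tilde\bigo(\tau^{-2}N)$.
\end{example}

\begin{example}[Squared residuals]
The denoising experiments in \cite{FMM12} use the constraints $c_S\sum_{\nu\in S}(Y-u)_\nu^2\le1$, $S\in\cS$, where $c_S>0$ depends on $\#S$. Scale the data so that $c_S=1$ for singletons, and put $\Gamma=\max_Sc_S\#S$. For the Gaussian quantiles used there, $\Gamma=\bigo(\log N)$ at a fixed level. Let $\delta=\tau/5$ and introduce a slack variable $z\in H$ with the affine constraints
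\[
c_S\sum_{\nu\in S}z_\nu-1\le0,\qquad\Gamma\big(2a(Y-u)_\nu-a^2-z_\nu\big)\le0 .
\]
Here $a$ runs through a grid in $[-2,2]$ that contains $\pm2$ and has mesh at most $\sqrt{\delta/\Gamma}$. Every feasible $u$ satisfies these constraints with $z=(Y-u)^2$. For $u$ take the coordinates of Paragraph \ref{impl:coord} belonging to $s=1$, with the box of radius $1$ around $\Phi Y$. For $z$ take the box $[0,1]^X$ and weights zero. Then Assumption \ref{ass} holds with $\kappa=C\Gamma L$.

The output of Corollary \ref{impl:search} has $z_\nu\le1+2\delta$, so the constraints with $a=\pm2$ give $\abs{(Y-u)_\nu}\le2$. The grid point nearest to $(Y-u)_\nu$ then gives $(Y-u)_\nu^2\le z_\nu+3\delta/\Gamma$. Thus the original constraints and the optimal value are met up to the factor $1+\tau$. For $\Gamma=\bigo(\log N)$ the cost is $\tilde\bigo(\tau^{-5/2}\#\cS)$. Note that sums of squares concentrate, so here $\tau$ should be small compared with $s^{-d/2}$.
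\end{example}

\subsection{Deconvolution}

We consider two types of blur.
\begin{enumerate}[(a)]
\item $K$ is the convolution, with zero padding, with an arbitrary kernel $\varphi\ge0$ on $\Z^d$ of total mass one. Its width is measured by $w=\sum_h\varphi_h\abs h^{d/2}<\infty$.
\item $K=\exp(-\gamma D^*D)$ is the discrete Gaussian blur with reflecting boundary, for an arbitrary $\gamma>0$.
\end{enumerate}
The first operator may be singular, and the condition number of the second is exponential in $\gamma$. All we need is a bound $B$ for the gray values.

\begin{thm}\label{appl:deconv}
Let $d\in\set{1,2}$, $1\le s\le m$ and $1\le p\le2$. Suppose that
\[
J_B=\min\set{J(u):T(Y-Ku)\le q,\ \norm u_\infty\le B}
\]
is taken over a nonempty set. A deterministic algorithm computes $u$ with $T(Y-Ku)\le(1+\tau)q$ and $J(u)\le(1+\tau)J_B$. With $\Lambda=\log\big(N(1+B/q)/\tau\big)$, the number of operations is
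\[
\bigo\big((1+wB/q)^2\,\tau^{-3}N\,(\Lambda+\log(1+w))^{5}\big)\ \text{ in case (a)},\qquad
\bigo\big(\tau^{-3}N\Lambda^{C}\big)\ \text{ in case (b)}.
\]
\end{thm}

\begin{rem}
The output need not be bounded by $B$. It is a $\tau$-SMRE if some solution of \eqref{intro:smreeqn} is bounded by $B$, and \eqref{intro:guarantee} holds as soon as $\norm{u^0}_\infty\le B$. Up to a logarithm, $wB/q$ is the signal-to-noise ratio on a patch of the size of the point spread function. It does not grow with the field of view, nor when the pixels are refined at constant total exposure.
\end{rem}

\subsection{Limits of Accuracy}

It is natural to ask whether the slack in the threshold can be removed, or at least made very small at logarithmic cost. The following theorem shows that this would refute a standard hypothesis of complexity theory, even if the objective is approximated very crudely. Related reductions for unnormalized maximum subarray problems appear in \cite{BDT16}.

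\begin{thm}\label{appl:hard}
Let $d=2$, $s=m$, $K=\id$ and $0<\gamma\le1/2$. Suppose that an algorithm, given $\tau$ and integer data $Y$ and $q$ bounded by $W$, returns in time $N^{3/2-\gamma}\log^{\bigo(1)}(NW/\tau)$ an image $u$ with $T(Y-u)\le(1+\tau)q$, such that $J(u)$ is at most a finite multiple of $J(\hat u)$. Then, for some $\gamma'>0$, all-pairs shortest paths on $n$ vertices with integer weights bounded by $W$ can be computed in time $n^{3-\gamma'}\log^{\bigo(1)}(2W)$.
\end{thm}

\begin{rem}
Theorem \ref{appl:hard} refers to machines with words of logarithmic length, whereas our upper bounds count exact operations. We do not carry out a rounding error analysis. Note, however, that errors made in one step enter the proof of Theorem \ref{impl:conv} additively, and that $Z$ is computed by adding and multiplying positive numbers.
\end{rem}

\section{Conclusion and Outlook}\label{outlook}

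For signals and images, the redundancy of the multiresolution constraint is no asymptotic obstacle to computation. At any fixed relative accuracy, the SMRE over all intervals or squares costs a polylogarithmic number of passes over the data. For images, Theorem \ref{appl:hard} indicates that a polynomial dependence on the accuracy is the price of this speed.

Our results are complexity bounds. The constants have not been optimized, and we make no claim about running times at present image sizes. The best exponent of $\tau$ is open. So is the case of all cubes in dimension $d\ge3$, where the last estimate in \eqref{app:shift2} fails because cubes have too much surface. Finally, the nonconvex standardization that \cite{FMM12} uses for Poisson data lies outside our framework.

\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem \ref{impl:conv}]
The number of steps is clear. Success implies $k_*^{-1}\sum_kg_i(u_k)\le\delta$ for $i=0,\dots,M$, and convexity gives the stated bounds for $\bar u$.

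Now let $V\ge J_\cF$, and choose $u^*\in\cF$ with $J(u^*)\le V$. Then $x^*=\Phi u^*$ lies in $\cX$, and $g_i(u^*)\le0$ for all $i\ge0$. Write $[x]=\norm{bx}_r/V$. Assumption \ref{ass} gives $J(\Psi x)\le3\kappa V[x]$. Since subgradients of a seminorm are dominated by it, we have
\begin{equation}\label{app:bounds}
\abs{g_i(u_k)}\le3\kappa\quad(0\le i\le M)\qquad\text{ and }\qquad\abs{\inner{c_k}{x}}\le3\kappa[x]\quad(x\in\R^n).
\end{equation}

\emph{The multipliers.} Let $W_k=\sum_{i=0}^M\exp(\eta\sum_{t\le k}g_i(u_t))$. Hoeffding's lemma, the inequalities $g_i(u^*)\le0$ and convexity yield
\begin{equation}\label{app:hedge}
\log\frac{W_k}{W_{k-1}}\le\eta\sum_{i=0}^M\lambda_i^kg_i(u_k)+\frac{9\kappa^2\eta^2}2\le\eta\inner{a_k+c_k}{x^k-x^*}+\frac{9\kappa^2\eta^2}2 .
\end{equation}

\emph{The primal variable.} Along a segment in $\cX$ with direction $h$, the derivative of $R$ is absolutely continuous. With $z=bx/V$ and $\zeta=bh/V$, the second derivative equals $\sum_{\zeta_\mu\neq0}\abs{z_\mu}^{r-2}\zeta_\mu^2$ almost everywhere. By H\"older's inequality,
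\[
\norm\zeta_r^2\le\norm z_r^{2-r}\sum_{\zeta_\mu\ne0}\abs{z_\mu}^{r-2}\zeta_\mu^2 .
\]
As $\norm z_r\le1$, the function $R$ is $1$-strongly convex on $\cX$ with respect to $[\,\cdot\,]$.

Put $E_k(x)=R(x)+\eta\sum_{t\le k}\inner{a_t+c_t}{x}$. The point $x^k$ minimizes $E_{k-1}+\eta\inner{a_k}{\cdot}$ over $\cX$. For all $x\in\cX$, strong convexity and \eqref{app:bounds} therefore give
\begin{align*}
E_k(x)&\ge E_{k-1}(x^k)+\eta\inner{a_k+c_k}{x^k}+\tfrac12[x-x^k]^2-3\kappa\eta[x-x^k]\\
&\ge\min_\cX E_{k-1}+\eta\inner{a_k+c_k}{x^k}-\tfrac92\kappa^2\eta^2 .
\end{align*}
We iterate this and use $E_0\ge0$ and $\min_\cX E_{k_*}\le E_{k_*}(x^*)$. The result is
\[
\eta\sum_k\inner{a_k+c_k}{x^k-x^*}\le R(x^*)+\tfrac92k_*\kappa^2\eta^2 .
\]
Here $R(x^*)\le1/(r-1)\le\log(en)$. Together with \eqref{app:hedge} and $W_0=M+1$, we obtain
\[
\log W_{k_*}\le\log(en(M+1))+9k_*\kappa^2\eta^2\le\eta k_*\delta .
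\]
So success is reported.

\emph{The minimization over $\cX$.} If $b_\mu=0$, take for $x_\mu$ an endpoint of its interval that minimizes $y_\mu x_\mu$. For the other coordinates let
\[
\zeta_\mu=-\operatorname{sign}(y_\mu)\,\frac V{b_\mu}\Big(\frac{(r-1)\eta V\abs{y_\mu}}{b_\mu}\Big)^{1/(r-1)},
\]
and let $x_\mu(\vartheta)$ be the point of $[x^c_\mu-\rho_\mu,x^c_\mu+\rho_\mu]$ nearest to $\vartheta\zeta_\mu$. For $0<\vartheta\le1$, the vector $x(\vartheta)$ minimizes $\vartheta^{1-r}R+\eta\inner y\cdot$ over $\cB$. The vector $x(0)$ minimizes $R$ over $\cB$, so it decides whether $\cX$ is empty. Suppose it is not, and take the largest $\vartheta\in[0,1]$ with $[x(\vartheta)]\le1$.

If $\vartheta=1$, then $x(\vartheta)$ is optimal. Otherwise $[x(\vartheta)]=1$ by continuity. For $\vartheta>0$, the number $\vartheta^{1-r}-1\ge0$ is then a Lagrange multiplier for the constraint $R\le1/(r(r-1))$. For $\vartheta=0$, all points of $\cX$ agree with $x(0)$ in the coordinates with $b_\mu>0$. Hence $x(\vartheta)$ is optimal in every case.

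Finally, each term $\abs{b_\mu x_\mu(\vartheta)}^r$ is a nondecreasing, piecewise affine function of $\vartheta^r$ with at most two kinks. Bisect at the median of the remaining kinks, and merge the terms that have become affine on the current interval. With linear time selection, this finds $\vartheta$ in $\bigo(n)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{impl:search}]
Let $J_c=J(\Psi x^c)$ and $\Delta=\kappa\norm{b\rho}_p$. Assumption \ref{ass} ii) gives $\abs{J_\cF-J_c}\le\Delta$. Put
\[
V_0=\delta\beta/\kappa,\qquad V_-=\max(V_0,J_c-\Delta),\qquad V_+=J_c+\Delta .
\]
Then $1\le V_+/V_-\le\Theta$, and the run with $V_+$ succeeds.

Suppose that the run with $V_-$ fails. Geometric bisection produces, after the stated number of runs, a failing value $V$ and a successful value $V'\le(1+\delta)V$. Since $V<J_\cF$, the output for $V'$ is as required.

Suppose that the run with $V_-$ succeeds. If $V_-=J_c-\Delta$, then $V_-\le J_\cF$ and we are done. Otherwise $V_-=V_0$. The average $\bar x$ of the $x^k$ lies in $\cX$, so $\abs{\bar x_\mu}\le\delta\rho_\mu/\kappa$ whenever $b_\mu>0$. Set these coordinates to zero and apply $\Psi$. The resulting $u$ has $J(u)=0$. By Assumption \ref{ass} i), the gradient $a$ of $g_i\circ\Psi$ satisfies $\sum_\mu\abs{a_\mu}\rho_\mu\le\kappa$. Hence $g_i(u)\le g_i(\bar u)+\delta\le2\delta$.
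\end{proof}

The next two proofs rest on the fact that $T$ controls rectangles as well as squares.

\begin{lem}\label{app:rect}
Let $Q\subset X$ be a rectangle (an interval if $d=1$) with sides at most $a$. Then $\abs{\inner{\chi_Q}{v}}\le2a^{d/2}T(v)$ if $a\le s$. In general, $\abs{\inner{\chi_Q}{v}}\le8a^d(a\wedge s)^{-d/2}T(v)$.
\end{lem}

\begin{proof}
The first claim is trivial for $d=1$. For $d=2$, repeatedly cut a largest square off the rectangle. Each cut lowers the sum of the two sides of the rectangle by the side of that square. So the sides of all these squares add up to at most $2a$. For $a>s$, split $Q$ into at most $4(a/s)^d$ rectangles with sides at most $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{impl:frame}]
For $c\in H$ and $h\in\Z^d$, let $c^h\in H$ be the extension of $c$, shifted by $h$ and restricted to $X$. A period of the extension contains each value of $c$, and up to sign each difference of $c$, exactly $2^d$ times. Its remaining differences vanish. Moreover, a shifted cube from $\cS$ consists of at most $2^d$ mirror images of rectangles in $X$. With Lemma \ref{app:rect} we get
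\begin{equation}\label{app:shift1}
\|c^h\|_p\le C\norm c_p,\qquad J(c^h)\le CJ(c),\qquad T(c^h)\le CT(c).
\end{equation}
We also have
\begin{equation}\label{app:shift2}
\|c-c^h\|_p\le C\abs hJ(c),\qquad T(c-c^h)\le4(\abs h\wedge s)^{d/2}\norm c_\infty .
\end{equation}
The first estimate follows by telescoping along a lattice path. For the second, let $S$ be a cube of side $l\le s$. Since $d\le2$,
\begin{equation}\label{app:surface}
\#\big(S\,\triangle\,(S+h)\big)\le2d\,l^{d-1}(l\wedge\abs h)\le4\,l^{d/2}(l\wedge\abs h)^{d/2}.
\end{equation}

The window of $A_j$ lies in $\{\abs h\le2^j\}$. Its side $a$ is at least $2^j$ and at most $2m$. Consequently
\begin{equation}\label{app:A}
\begin{aligned}
\norm{c-A_jc}_p&\le C2^jJ(c), &\qquad T(c-A_jc)&\le C\theta_j\norm c_\infty,\\
J(A_jc)&\le C2^{-j}\norm c_p, & \norm{A_jc}_\infty&\le C\theta_j^{-1}T(c).
\end{aligned}
\end{equation}
Indeed, the first line is an average of \eqref{app:shift2}. The third estimate holds because each difference of the averaging kernel has $\ell_1$-norm $2/a$. The fourth follows from Lemma \ref{app:rect}, since a window consists of at most $3^d$ mirror images of rectangles with sides at most $a$. The same arguments apply to the periodic extension.

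The $A_j$ commute and are uniformly bounded on $\ell_p$ and $\ell_\infty$. Also $\theta_j\le\theta_{j+1}\le2\theta_j$. Hence \eqref{impl:filters} and \eqref{app:A} give, for $j<L$ and a suitable $C_0$,
\begin{equation}\label{app:levels}
\begin{aligned}
\norm{\Phi_jc}_\infty&\le C_0\theta_j^{-1}T(c), &\qquad T(\Psi_jc)&\le C_0\theta_j\norm c_\infty,\\
\norm{\Phi_jc}_p&\le C_02^jJ(c), & J(\Psi_jc)&\le C_02^{-j}\norm c_p .
\end{aligned}
\end{equation}
The first line also holds for $j=L$, because $\theta_L=s^{d/2}$. Furthermore $J(\Psi_Lc)=0$. The first three assertions now follow from the definitions. For the last one, H\"older's inequality gives
\[
J(\Psi x)\le C_0^2\sum_{j<L}2^{-j}\theta_j^{-1}\|x^{(j)}\|_p\le C_0^2L^{1/p}L^{1-1/p}\norm{bx}_p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{impl:fast}]
Let $d=2$. By \eqref{impl:surrogate},
\[
l(\omega^S-\tilde\omega^S)=(\chi_{I_1}-\chi_{\tilde I_1})\otimes(\chi_{I_2}-\chi_{\tilde I_2}).
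\]
This is a signed sum of the indicators of four rectangles in $X$ with sides at most $\lceil\delta l\rceil-1\le\delta l$. Lemma \ref{app:rect} gives \eqref{impl:close}.

Once the cumulative sums of $v$ are tabulated, the sum $v(Q)$ over any rectangle $Q$ costs $\bigo(1)$. Fix $l$. The at most $m$ intervals of length $l$ fall into at most $3m/\lceil\delta l\rceil$ classes of consecutive intervals that have the same rounding. For two classes $P_1,P_2$ with roundings $\tilde I_1,\tilde I_2$, the squares $I_1\times I_2$ with $I_i\in P_i$ contribute
\[
e^{-v(\tilde I_1\times\tilde I_2)/l}\Big(\sum_{I_1\in P_1}e^{v(I_1\times\tilde I_2)/l}\Big)\Big(\sum_{I_2\in P_2}e^{v(\tilde I_1\times I_2)/l}\Big)
\]
to $Z(v)$. This expression costs $\bigo(\#P_1+\#P_2)$. By the product rule, its gradient is a linear combination of $\#P_1+\#P_2+1$ indicators of rectangles, whose coefficients are obtained at the same cost. We record each coefficient, with the appropriate signs, at the four corners of its rectangle. A single cumulative summation at the end then produces $\nabla Z(v)$. All pairs of classes together cost $\bigo(m^2/(\delta l))$. Summation over $l\le s$ proves the claim.

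For $d=1$, \eqref{impl:close} is immediate. There are $\bigo(\delta^{-1}\log N)$ values of $\tilde l$, and each belongs to a range $l_1\le l\le l_2$. Let $F(a)$, $0\le a\le m$, be the partial sums of $v/\sqrt{\tilde l}$. This range contributes
\[
\sum_ae^{-F(a)}\sum_{a+l_1\le a'\le(a+l_2)\wedge m}e^{F(a')}
\]
to $Z(v)$. The inner sums are moving sums. They cost $\bigo(m)$ in total, since each is a suffix sum plus a prefix sum of blocks of length $l_2-l_1+1$. The derivatives with respect to the $F(a)$ are given by moving sums of the same kind, and a cumulative summation converts them into the gradient with respect to $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{appl:deconv}]
Let $u^*$ attain $J_B$. We verify the hypotheses of Lemma \ref{appl:red}. All convolutions below cost $\bigo(N\log N)$ by the fast Fourier transform.

\emph{Case (a).} The sum of $Kv$ over $S$ is an average of the sums of $v$ over the rectangles $(S-h)\cap X$. Lemma \ref{app:rect} therefore gives $T(Kv)\le2T(v)$, and \eqref{app:surface} gives $T(v-Kv)\le4w\norm v_\infty$. Hence $T(Y-u^*)\le q+4wB$. By Proposition \ref{impl:frame}, the box of radius $q+4wB$ around $\Phi Y$ contains $\Phi u^*$ and satisfies \eqref{appl:width} with $\kappa=CL(1+wB/q)$. Operations are now counted as in Theorem \ref{appl:main}.

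\emph{Case (b).} Put $G=\gamma D^*D$. For smooth $f$, the operator $f(G)$ acts on reflected extensions as the convolution with symbol $f(4\gamma\sum_i\sin^2(\xi_i/2))$. Let $\norm{f(G)}_*$ denote the $\ell_1$-norm of this convolution kernel on $\Z^d$. It is submultiplicative, and \eqref{app:shift1} shows
\begin{equation}\label{app:wiener}
T(f(G)v)\le C\norm{f(G)}_*T(v),\qquad J(f(G)v)\le C\norm{f(G)}_*J(v).
\end{equation}

We bound this norm by the standard route through complex time. Let $\operatorname{Re}z>0$, $a=\gamma\operatorname{Re}z$ and $F(\xi)=\exp(-4\gamma z\sin^2(\xi/2))$. On $[-\pi,\pi]$ one has
\[
\norm F_{L^2}^2\le C(1+a)^{-1/2},\qquad\norm{F'}_{L^2}^2\le C\abs{\gamma z}^2(1+a)^{-3/2}.
\]
Carlson's inequality \cite{Car34} states that $(\sum_{k\ge1}\abs{f_k})^4\le\pi^2\sum\abs{f_k}^2\sum k^2\abs{f_k}^2$. It bounds the $\ell_1$-norm of the Fourier coefficients of $F$ by $1+C(\abs{\gamma z}/(1+a))^{1/2}$. The kernel of $e^{-zG}$ is a tensor product of $d\le2$ such sequences. Thus
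\begin{equation}\label{app:complex}
\norm{e^{-zG}}_*\le C\abs z/\operatorname{Re}z .
\end{equation}

Let $f$ be a fixed smooth function supported in $[-1,1]$, and let $i\ge0$. The function $f_i(t)=e^{t/(i+1)}f(t-i)$ is supported in an interval of length $2$, and its derivatives are bounded uniformly in $i$. Its Fourier transform is therefore $\bigo((1+\abs y)^{-3})$. Fourier inversion gives $f(G-i)=\int\hat f_i(y)\exp\big(-(\frac1{i+1}-\sqrt{-1}\,y)G\big)\,dy$, and \eqref{app:complex} yields $\norm{f(G-i)}_*\le C_f(i+1)$.

Let $\psi_0(t)=\exp(-1/(1-t^2))$ on $(-1,1)$, extended by zero, and put $\psi=\psi_0/(\sum_{i\in\Z}\psi_0(\cdot-i)^2)^{1/2}$. The operators $P_i=\psi(G-i)$ satisfy $\sum_{i\ge0}P_i^2=\id$. Taking $f(t)=\psi(t)$ and $f(t)=e^{\mp t}\psi(t)$, we find
\[
\norm{P_i}_*+e^i\norm{KP_i}_*+e^{-i}\norm{K^{-1}P_i}_*\le C(i+1).
\]
Let $I=\lceil\log(e+B\sqrt N/q)\rceil$ and $Q=\id-\sum_{i<I}P_i^2=\sum_{i\ge I}P_i^2$. The two representations give $\norm Q_*\le CI^3$ and $\norm{KQ}_*\le CI^2e^{-I}$, respectively. Define coordinates with $I+1$ blocks by
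\[
\Phi'u=(\Phi P_0u,\dots,\Phi P_{I-1}u,\Phi u),\qquad
\Psi'(x_0,\dots,x_I)=\sum_{i<I}P_i\Psi x_i+Q\Psi x_I .
\]
Then $\Psi'\Phi'=\id$. By \eqref{app:wiener} and Proposition \ref{impl:frame}, Assumption \ref{ass} ii) holds with the weights $(b,\dots,b)/(CI^2)$ and $\kappa=CI^6L$. Let $\cB$ be the box
\[
\norm{x_i-\Phi K^{-1}P_iY}_\infty\le CIe^iq\quad(i<I),\qquad\norm{x_I}_\infty\le e^Iq .
\]
It contains $\Phi'u^*$, because $T(K^{-1}P_i(Ku^*-Y))\le CIe^iq$ and $T(u^*)\le B\sqrt N\le e^Iq$. For $x,x'\in\cB$ the exponential factors cancel:
\[
T(K\Psi'(x-x'))\le C\sum_{i<I}Ie^{-i}\cdot L\cdot Ie^iq+CI^2e^{-I}\cdot L\cdot e^Iq\le CI^3Lq .
\]
So \eqref{appl:width} holds. Finally $n=\bigo(ILN)$, and $I$, $L$ and $\log\Theta$ are all $\bigo(\Lambda)$. This gives the stated cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{appl:hard}]
By \cite[Theorem 1.1]{VW18}, all-pairs shortest paths has a truly subcubic algorithm if the detection of negative triangles has one. After a change of sign, it therefore suffices to solve the following problem in truly subcubic time. Given integer matrices $w_1,w_2,w_3$, indexed by $\set{0,\dots,n-1}^2$ and bounded by $W\ge1$, decide whether
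\begin{equation}\label{app:triangle}
w_1(a,b)+w_2(b,c)+w_3(a,c)>0
\end{equation}
for some $a,b,c$. For $c\notin\set{0,\dots,n-1}$ set $w_2(\cdot,c)=w_3(\cdot,c)=-W$, so that \eqref{app:triangle} fails for such $c$.

Let $m=40n$ and $q=40W$. Define $F$ on $\set{0,\dots,m}^2$ by
\[
F(a,b)=\begin{cases}
w_1(a,b)&\text{if }a<n,\ b<n,\\
-w_2(b,a+b-39n)&\text{if }a\ge38n,\ b<n,\\
-w_3(a,a+b-39n)&\text{if }a<n,\ b\ge38n,\\
0&\text{otherwise.}
\end{cases}
\]
The image $Y$ is the sum of three parts:
\begin{enumerate}[i)]
\item the mixed difference of $F$, whose sum over the square $S=(a,a+l]\times(b,b+l]$ is $F(a,b)-F(a+l,b)-F(a,b+l)+F(a+l,b+l)$;
\item $10W$ times the sum of the indicators of the four lines $\nu_1=n$, $\nu_1=38n$, $\nu_2=n$ and $\nu_2=38n$;
\item the values $q$ and $-q$ at the two marked pixels $(20n,20n)$ and $(20n+1,20n)$.
\end{enumerate}

A square that meets all four lines has $a,b<n$ and $a+l,b+l\ge38n$. With $c=a+b+l-39n$, the sum of $Y$ over it is the positive number
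\[
ql+w_1(a,b)+w_2(b,c)+w_3(a,c).
\]
Every triple in $\set{0,\dots,n-1}^3$ arises in this way.

All other squares satisfy $\abs{\inner{\chi_S}Y}\le ql$. If such a square contains both marked pixels or neither, the modulus of the sum is at most $30Wl+4W$. If it contains exactly one and meets a line, then $l\ge18$, and the modulus is at most $30Wl+44W$. If it contains exactly one and meets no line, then $F$ vanishes at its corners, and the sum is $\pm q$.

Run the algorithm with $\tau=1/(3m^2q)$. If \eqref{app:triangle} has no solution, then $T(Y)\le q$. Hence $J(\hat u)=0$, and the output is constant. Now suppose that \eqref{app:triangle} has a solution and that the output is a constant $z$. The marked pixels force $\abs z\le\tau q$. The square belonging to the solution then gives
\[
T(Y-z)\ge q+1/m-m\tau q>(1+\tau)q,
\]
a contradiction. So the output is constant if and only if \eqref{app:triangle} has no solution. Since $N=1600n^2$ and the data are $\bigo(W)$, this decides the problem in time $n^{3-2\gamma}\log^{\bigo(1)}(nW)$.
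\end{proof}

\end{document}
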